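# Distributionally Robust Optimization with Fewer Diffusion Fine-Tunings via Gaussian Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Distributionally Robust Optimization (DRO) with a diffusion ambiguity set, the expensive operation is fine-tuning the diffusion model against the current decision. The analysis of Wen and Yang needs $O(\varepsilon^{-8})$ fine-tunings to reach an $\varepsilon$-stationary point, and a method that treats the robust loss as a general weakly convex function cannot improve on $\varepsilon^{-4}$. We pass this barrier by using the overlap between the distributions that a diffusion model can produce. For any model family of bounded $\chi^2$ radius, our algorithm needs $O(\varepsilon^{-3})$ fine-tunings, independently of every dimension. We prove that this rate is optimal for black-box fine-tuning, and we determine the optimal rate for each Rényi order in $(1,2]$. For the usual discrete-time sampler on $\mathbb R^D$ with scores of uniformly linear growth, the same algorithm needs only $O(\varepsilon^{-2}\log^{D+1}(1/\varepsilon))$ fine-tunings.

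## 1 Introduction

DRO protects a decision against distribution shift by minimizing its largest expected loss over an ambiguity set. Wen and Yang [1] build this set from diffusion models whose score-matching loss stays within a budget. Their algorithm, D-DRO, repeatedly maximizes a Lagrangian over the diffusion parameters. We call one such maximization a *solve*. Each solve fine-tunes a generative model, so the number of solves is the natural measure of cost.

With $H$ outer steps, each using $K$ solves and $n$ generated samples, Theorems 1 and 2 of [1] bound the mean squared gradient of the Moreau envelope by $O(K^{-1/2}+n^{-1/2}+H^{-1/2})$. Gradient norm $\varepsilon$ thus costs $O(\varepsilon^{-8})$ solves and $O(\varepsilon^{-8})$ samples. Later work on generative ambiguity sets retains the inner rate $K^{-1/2}$ [2, 3]. If the constrained inner problem can be solved in one call, subgradient methods need $O(\varepsilon^{-4})$ calls [4, 5]. Li and Pan [6] recently proved that $\varepsilon^{-4}$ is optimal for general weakly convex functions. Appendix A reviews further work.

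These analyses do not use the fact that all the gradients at a given decision are averages of one bounded vector field. If the averaging distributions overlap, the matrix of these gradients has rapidly decaying singular values. We design a cutting-plane method whose cost is controlled by this decay.

Our contributions are as follows. **(1)** We define the *spread* of a model family and bound it for diffusion models (Proposition 1). **(2)** We give an inner procedure that searches for the decision step and the Lagrange multiplier together (Theorem 1). **(3)** We prove that the resulting algorithm, C-DRO, attains the rates in the abstract, with high probability and at the point it returns (Theorem 2 and Corollary 1). **(4)** We prove a matching dimension-free lower bound for randomized algorithms (Theorem 3).

## 2 DRO and Ambiguity Modeling

**The robust objective.** Let $\{P_\theta\}_{\theta\in\Theta}$ be a family of models. We impose no convexity on it. As in [1], the loss $f(w,x)$ is $\beta$-smooth and $L$-Lipschitz in the decision $w\in\mathbb R^d$ for every $x$. Write
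$$F_\theta(w)=\mathbb E_{x\sim P_\theta}f(w,x),\qquad c_\theta=J(\theta)-J_0,\qquad |c_\theta|\le\bar J,$$
where $J$ is the score-matching loss and $J_0$ is the budget. We assume $\sup_\theta F_\theta(w)<\infty$. For a multiplier cap $\bar\mu\ge0$, define
$$Q(w,\mu)=\sup_\theta\,[F_\theta(w)-\mu c_\theta],\qquad \phi(w)=\min_{0\le\mu\le\bar\mu}Q(w,\mu).\tag{1}$$
A solve at $(w,\mu)$ returns $\theta$ and $c_\theta$ with $F_\theta(w)-\mu c_\theta\ge Q(w,\mu)-\Delta'$. The analysis in [1] assumes exact solves.

Definition (1) covers both ways of imposing the budget.

- If $\Theta$ is the feasible set and $\bar\mu=0$, then $\phi$ is the constrained worst-case loss, and a solve is a constrained maximization.
- Suppose $0\le f\le\bar f$, some model has $c_\theta\le-\zeta<0$, and $\bar\mu\ge\bar f/\zeta$. Then $\phi$ is the worst-case loss over mixtures of models that meet the budget on average (Appendix C). This is the sense in which the inner loop of [1] meets the budget. When there is no duality gap, it is also the constrained worst-case loss.

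**Stationarity.** The function $Q(w,\mu)+\frac\beta2\|w\|^2$ is jointly convex, so $\phi+\frac\beta2\|\cdot\|^2$ is convex. Its Moreau envelope is
$$\phi_{1/2\beta}(w)=\min_u\,[\phi(u)+\beta\|u-w\|^2].$$
The minimizer $\hat w$ satisfies $\nabla\phi_{1/2\beta}(w)=2\beta(w-\hat w)\in\partial\phi(\hat w)$ [5]. We call $w$ *$\varepsilon$-stationary* if $\|\nabla\phi_{1/2\beta}(w)\|\le\varepsilon$. The initial point $w_1$ satisfies $\phi(w_1)-\inf\phi\le\Delta$.

## 3 Method

### 3.1 The Spread of a Diffusion Ambiguity Set

For finite signed measures $\nu_1,\dots,\nu_K$ with densities $h_k$ with respect to a common measure $\nu_0$, put
$$\|(\nu_k)_k\|_{\rm var}=\int\Big(\sum_{k=1}^K h_k^2\Big)^{1/2}d\nu_0.$$
This value does not depend on $\nu_0$. The *spread* of the family is
$$S_m(K)=\sup_{\theta_1,\dots,\theta_K}\ \inf_{\dim\operatorname{span}(\nu_1,\dots,\nu_K)\le m}\ \|(P_{\theta_k}-\nu_k)_k\|_{\rm var}.$$
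Always $S_0(K)\le K$, with equality if the family contains $K$ mutually singular laws. Overlap makes the spread smaller.

We say that the family has *$L^\alpha$ radius at most $\kappa$* if some law $P_*$ satisfies $\|dP_\theta/dP_*\|_{L^\alpha(P_*)}\le\kappa$ for all $\theta$. This is a bound on the Rényi divergence of order $\alpha$. It has *$\chi^2$ radius at most $\rho$* if $\chi^2(P_\theta\|P_*)\le\rho$ for all $\theta$. Our algorithm never uses $P_*$.

**Proposition 1 (Spread bounds).** *The following hold, with the diffusion samplers defined in Appendix B.*

1. *If the $L^\alpha$ radius is at most $\kappa$ and $1<\alpha\le2$, then $S_0(K)\le\kappa K^{1/\alpha}$. If the $\chi^2$ radius is at most $\rho$, then $S_1(K)\le\sqrt{\rho K}$.*
2. *Suppose the denoising means of the discrete sampler satisfy $\sum_t\sigma_t^{-2}\sup_x\|m_\theta(x,t)-m_{\theta_0}(x,t)\|^2\le E$ for all $\theta$. Then the $\chi^2$ radius is at most $e^E-1$.*
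3. *Under uniform linear growth, the continuous-time sampler has finite $\chi^2$ radius.*
4. *Under uniform linear growth, for every $\eta\in(0,\frac12]$ the discrete sampler on $\mathbb R^D$ has $S_m(K)\le2\eta K$ for all $K$, with $m=O(\log^D(1/\eta))$.*

### 3.2 Cutting-Plane Inner Procedure

Fix the target accuracy $\varepsilon$ and set
$$R=\frac{\varepsilon}{44\beta},\qquad\tau=\beta R^2,\qquad\ell=\frac{L}{\beta R},\qquad\ell'=\frac{\bar\mu\bar J}{\tau}.$$
We call $K$ *admissible* if, for some integer $m\ge0$,
$$K\ge2000,\qquad 24\,\ell\,S_m(K)\le K^{3/2},\qquad 6(m+1)\log(1+16\ell^2+4K\ell'^2)\le K.\tag{2}$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d\times\mathbb R$. The first block of coordinates represents a step in $w$, and the last coordinate represents the multiplier. A *centerpoint* of a convex set $C$ with $\gamma(C)>0$ is a point $z$ such that every closed halfspace containing $z$ carries at least one third of the $\gamma$-mass of $C$. The Gaussian centroid of $C$ is one (Appendix C).

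> **InnerCut$(w)$.** Set $s=2R/\sqrt K$, $C_0=\mathbb R^{d+1}$ and $Z=\{(y,t):\|y\|\le\sqrt K/2,\ 0\le t\le1\}$. For $k=1,\dots,K$:
>
> 1. Take a centerpoint $z_k=(y_k,t_k)$ of $C_{k-1}$. Put $u_k=w+sy_k$ and $\mu_k=\bar\mu\min\{1,\max\{0,t_k\}\}$.
> 2. Obtain $\theta_k$ from a solve at $(u_k,\mu_k)$.
> 3. Let $\hat g_k$ be the average of $\nabla_wf(w,x)$ over $n$ fresh samples from $P_{\theta_k}$.
> 4. Put $b_k=-\bar\mu c_{\theta_k}$ if $t_k\in[0,1]$, and $b_k=\bar\mu\bar J\operatorname{sign}(t_k)$ otherwise.
> 5. Put $a_k=(s\hat g_k,b_k)$ and $C_k=C_{k-1}\cap\{z:\langle a_k,z-z_k\rangle\le0\}$.
>
> Choose a probability vector $\lambda$ minimizing $\max_{z\in Z}\sum_k\lambda_k\langle a_k,z_k-z\rangle$. Return $\bar u=\sum_k\lambda_ku_k$ and $\bar g=\sum_k\lambda_k\hat g_k$.

### 3.3 C-DRO Algorithm

A large $\bar g$ certifies descent, and a small $\bar g$ certifies stationarity. The outer loop therefore needs no estimates of the loss.

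> **Algorithm 1: Cutting-plane DRO (C-DRO).** For $j=1,\dots,H$, compute $(\bar u,\bar g)=\text{InnerCut}(w_j)$. If $\|\bar g\|\le15\beta R$ or $j=H$, return $\bar u$. Otherwise set $w_{j+1}=\bar u$.

## 4 Analysis

We first analyze one call of the inner procedure and then the whole algorithm.

**Theorem 1 (Guarantee of InnerCut).** *Let $K$ be admissible and $\Delta'\le\tau$. Suppose $\|\hat g_k-\nabla F_{\theta_k}(w)\|\le\beta R$ for every $k$. Then $\|\bar u-w\|\le3R$, and for all $u\in\mathbb R^d$,*
$$\phi(u)\ge\phi(\bar u)+R\|\bar g\|-14\tau-(\|\bar g\|+\beta R)\|u-w\|-\tfrac\beta2\|u-w\|^2.\tag{3}$$

The proof is in Appendix D.2. Each cut removes a constant fraction of the remaining Gaussian mass. A point that satisfies all cuts with a margin is surrounded by a set whose mass is controlled by a determinant, and the spread bounds that determinant.

**Theorem 2 (Convergence of C-DRO).** *Let $K$ be admissible, $\Delta'\le\varepsilon^2/(44^2\beta)$ and $\delta\in(0,1)$. Set*
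$$H=\Big\lfloor\frac{44^2\beta\Delta}{\varepsilon^2}\Big\rfloor+1,\qquad n=\Big\lceil\ell^2\big(1+\sqrt{2\log(HK/\delta)}\big)^2\Big\rceil.$$
*Then C-DRO makes at most $HK$ solves and draws at most $HKn$ samples. With probability at least $1-\delta$, its output is $\varepsilon$-stationary.*

**Corollary 1 (Number of solves).** *Let $\mathcal L=\log(2+L/\varepsilon+\beta\bar\mu\bar J/\varepsilon^2)$. Theorem 2 holds with the following choices of $K$.*

- *(a) For any family, $K=O(L^2/\varepsilon^2+\mathcal L)$.*
- *(b) For $L^\alpha$ radius at most $\kappa$ with $1<\alpha\le2$, $K=O\big((\kappa L/\varepsilon)^{2\alpha/(3\alpha-2)}+\mathcal L\big)$.*
- *(c) For $\chi^2$ radius at most $\rho$, $K=O(\sqrt\rho\,L/\varepsilon+\mathcal L)$.*
- *(d) For the discrete sampler under uniform linear growth, $K=O(\log^{D+1}(1/\varepsilon))$ as $\varepsilon\to0$.*

*The constants in (a)–(c) are absolute. The constant in (d) depends on $D$, the sampler constants, $\beta$, $L$ and $\bar\mu\bar J$. It does not depend on $d$ or on the number of model parameters.*

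Both statements are proved in Appendix D.3. Table 1 compares the rates. In case (d) the number of solves is, up to logarithms, the number of steps that gradient descent takes on a smooth problem with no adversary.

| Method and setting | Solves | Generated samples |
|---|---|---|
| D-DRO [1] | $O(\varepsilon^{-8})$ | $O(\varepsilon^{-8})$ |
| Subgradient method with constrained maximization [4, 5] | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-4})$ |
| C-DRO, bounded $\chi^2$ radius | $O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-5})$ |
| C-DRO, discrete sampler on $\mathbb R^D$ | $O(\varepsilon^{-2}\log^{D+1}\frac1\varepsilon)$ | $\tilde O(\varepsilon^{-4})$ |

*Table 1: Cost of an $\varepsilon$-stationary point. Samples used inside a solve are not counted.*

We now show that the dimension-free rates are optimal. We give the competing algorithm more information than C-DRO uses. A solve is exact and reveals the entire law $P_\theta$. A *loss query* at any $w$ reveals the entire functions $f(w,\cdot)$ and $\nabla_wf(w,\cdot)$. The algorithm has no other access to the loss or the family.

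**Theorem 3 (Optimality of C-DRO).** *There are absolute constants $c,c'>0$ with the following property. Let $1<\alpha\le2$, $\kappa\ge2$, $\beta\Delta\le L^2$ and $\varepsilon\le c'\sqrt{\beta\Delta}$, and put*
$$K_*=\min\big\{(L/\varepsilon)^2,\ (\kappa L/\varepsilon)^{2\alpha/(3\alpha-2)}\big\}.$$
*Consider any randomized algorithm that makes at most $c\,\beta\Delta K_*/\varepsilon^2$ solves and at most $e^{cK_*}$ loss queries. There is an instance with parameters $\beta,L,\Delta$, with $c_\theta\equiv0$ and with $L^\alpha$ radius at most $\kappa$, on which its output fails to be $\varepsilon$-stationary with probability at least $2/3$.*

*For $\alpha=\kappa=2$, the models can be Gaussians generated by reverse diffusions with equal score-matching loss.*

The proof is in Appendix D.4. On these instances C-DRO uses $O(\beta\Delta K_*/\varepsilon^2)$ solves and $H$ loss queries. The optimal number of solves in this range is therefore $\Theta(\beta\Delta K_*/\varepsilon^2)$, with no logarithmic gap. For $\alpha=2$ and $2\le\kappa\le L/\varepsilon$, it is $\Theta(\kappa\beta\Delta L/\varepsilon^3)$.

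## 5 Conclusion

The overlap between diffusion models lowers the number of fine-tunings to the optimal dimension-free rate $\varepsilon^{-3}$, and to nearly $\varepsilon^{-2}$ for discrete samplers in fixed data dimension.

The results have limits. As in [1], a solve is an oracle. The rates below $\varepsilon^{-4}$ use a radius bound or uniform growth, and we do not derive them from the score-matching budget alone. The lower bound assumes $\beta\Delta\le L^2$ and uses an unbounded loss. We leave open whether $O(\varepsilon^{-3})$ solves and $\tilde O(\varepsilon^{-4})$ samples can be achieved together in the dimension-free setting.

## Appendix A Related Work

### A.1 DRO with Generative Models

The formulation and the Lagrangian solve come from [1]. Wen and Yang [2] extend them to other generative models. Zhang, Li and Jin [3] constrain generators by a Sinkhorn divergence and analyze the outer loop for convex losses. All three papers update the multiplier by a dual gradient method.

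### A.2 Nonsmooth Optimization

Davis et al. [7] use cutting planes to improve rates for weakly convex functions, at a cost linear in the decision dimension $d$.

For convex problems, recent papers [8, 9] obtain rates $\tilde O(1/K)$ when the domain is small relative to the Lipschitz geometry. The results of [9] cover ellipsoids of bounded trace. The case $\alpha=2$ of our linearized inner problem has a closely related geometry, and we do not claim that convex exponent as new. InnerCut attains it without knowing the ellipsoid and without a multiplicative logarithm, while also handling sampling noise and the multiplier.

InnerCut combines the classical center-of-gravity method [10, 11] with the accuracy certificates of Nemirovski, Onn and Rothblum [12]. Up to normalization, the logarithm of $\|(P_k)_k\|_{\rm var}$ is Sibson's information radius of order two [13]. The approximation of Gaussian mixtures with polylogarithmically many parameters is also classical [14].

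The lower bound uses the string-guessing argument of Braun, Guzmán and Pokutta [15]. It chains stages in the manner of Carmon et al. [16]. Li and Pan [6] chain convex blocks and add a compensating term that makes the objective monotone in the progress variables, a device that also appears below. Our radius constraint leads us to let all stages share one nonsmooth block, so the progress has to be stored in separate smooth variables.

## Appendix B Preliminaries of Diffusion Models

**Discrete sampler.** Draw $x_T\sim\mathcal N(0,I_D)$ and set
$$x_{t-1}=m_\theta(x_t,t)+\sigma_t\xi_t,\qquad t=T,\dots,1.$$
The $\xi_t$ are independent standard Gaussians, and the $\sigma_t>0$ do not depend on $\theta$. The model $P_\theta$ is the law of $x_0$. This is the sampler in Appendix C of [1].

**Continuous-time sampler.** After reversing time, $X_0\sim\mathcal N(0,I_D)$ and
$$dX_t=v_\theta(X_t,t)\,dt+r(t)\,dW_t,\qquad0\le t\le T.$$
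Here $r$ is continuous and nowhere zero, and $v_\theta$ is Lipschitz in $x$. The model $P_\theta$ is the law of $X_T$.

**Uniform linear growth.** This means that $\|m_\theta(x,t)\|$, or respectively $\|v_\theta(x,t)\|$, is at most $C(1+\|x\|)$ with one constant $C$ for all $\theta$ and $t$. It follows from standing assumptions 3, 5 and 9 of [1] when the constant in assumption 9 is common to all $\theta$.

## Appendix C Details of InnerCut

**Centerpoints.** Under a log-concave distribution, every halfspace containing the centroid has probability at least $1/e$ [11]. The restriction of $\gamma$ to a convex set is log-concave, so its centroid is a centerpoint.

The centroid of $C_{k-1}$ lies in the span of $a_1,\dots,a_{k-1}$, so it is an integral in fewer than $K$ dimensions. The slack between $1/3$ and $1/e$ leaves room to approximate it by sampling, as in [10]. The weights $\lambda$ solve a second-order cone program. Neither computation uses the diffusion model or the loss, and we do not count this arithmetic.

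**The multiplier cap.** For a finitely supported mixture $\pi$ on $\Theta$, let $F_\pi$ and $c_\pi$ be the averages of $F_\theta$ and $c_\theta$. The minimax theorem gives
$$\phi(w)=\sup_\pi\,[F_\pi(w)-\bar\mu\max\{c_\pi,0\}].$$
Assume $0\le f\le\bar f$, $c_{\theta_0}\le-\zeta$ and $\bar\mu\ge\bar f/\zeta$. If $c_\pi>0$, mix in $\theta_0$ with weight $c_\pi/(c_\pi+\zeta)$. The new mixture is feasible, and its expected loss is smaller by at most $\bar fc_\pi/\zeta\le\bar\mu c_\pi$. Hence $\phi(w)=\sup\{F_\pi(w):c_\pi\le0\}$.

## Appendix D Theorem Proofs

### D.1 Proof of Proposition 1

**Part 1.** Let $h_k=dP_{\theta_k}/dP_*$. Since $\alpha\le2$, Jensen's inequality gives
$$\mathbb E_{P_*}\Big(\sum_kh_k^2\Big)^{1/2}\le\mathbb E_{P_*}\Big(\sum_kh_k^\alpha\Big)^{1/\alpha}\le\kappa K^{1/\alpha}.$$
For the second claim take $\nu_k=P_*$. Then $\mathbb E_{P_*}(\sum_k(h_k-1)^2)^{1/2}\le\sqrt{\rho K}$.

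**Part 2.** Under $\theta_0$, the likelihood ratio of step $t$ has conditional second moment $\exp(\|m_\theta(x_t,t)-m_{\theta_0}(x_t,t)\|^2/\sigma_t^2)$. Successive conditioning bounds the second moment of the path likelihood ratio by $e^E$. Passing to the law of $x_0$ cannot increase it.

**Part 3.** Let $X'$ follow the same equation with the drift set to zero on $[T-h,T]$. By Gronwall's inequality,
$$1+\sup_t\|X'_t\|\le\Xi:=C_1\Big(1+\|X_0\|+\sup_t\Big\|\int_0^tr\,dW\Big\|\Big).$$
The variable $\Xi$ does not depend on $\theta$ or $h$, and $\mathbb Ee^{c_1\Xi^2}<\infty$ for some $c_1>0$.

Put $a_t=v_\theta(X_t',t)/r(t)$, and take the following integrals over $[T-h,T]$. Fix $h>0$ so small that $\mathbb E\exp(6\int\|a\|^2dt)\le C_2^2$ for a constant $C_2$ and all $\theta$. Novikov's condition then holds. By Girsanov's theorem, weighting by $Y=\exp(\int a\,dW-\frac12\int\|a\|^2dt)$ turns the law of $X'$ into that of $X$. Cauchy–Schwarz gives
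$$\mathbb EY^2\le\Big(\mathbb Ee^{4\int a\,dW-8\int\|a\|^2dt}\Big)^{1/2}\Big(\mathbb Ee^{6\int\|a\|^2dt}\Big)^{1/2}\le C_2,$$
because a stochastic exponential has mean at most one. The densities $p_\theta$ of $X_T$ and $p'_\theta$ of $X'_T$ therefore satisfy $\int p_\theta^2/p'_\theta\le C_2$.

Now $X'_T$ is $X'_{T-h}$ plus an independent $\mathcal N(0,\sigma^2I)$ vector, where $\sigma^2=\int r^2dt$. Thus
$$p'_\theta(x)\le\bar p(x):=(2\pi\sigma^2)^{-D/2}\big[\Pr(\Xi\ge\|x\|/2)+e^{-\|x\|^2/8\sigma^2}\big].$$
The function $\bar p$ is integrable and independent of $\theta$. With $p_*=\bar p/\int\bar p$ we obtain $\int p_\theta^2/p_*\le C_2\int\bar p$.

**Part 4.** Put $\sigma=\sigma_1$ and $Y_\theta=m_\theta(x_1,1)$, so that $P_\theta=\mathbb E\,\mathcal N(Y_\theta,\sigma^2I)$. Iterating the growth bound gives $\|Y_\theta\|\le C_1(1+\|G\|)$, where $G=(x_T,\xi_T,\dots,\xi_2)$ is standard Gaussian. Hence there is $a$, with $a^2=O(\log(1/\eta))$, such that $\Pr(\|Y_\theta\|>a)\le\eta$ for all $\theta$.

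Let $\nu_0=\mathcal N(0,\sigma^2I)$. The density of $\mathcal N(y,\sigma^2I)$ with respect to $\nu_0$ has the Hermite expansion $\sum_{j\ge0}h_j(y,\cdot)$. Its $j$th term is a polynomial of degree at most $j$. The terms are orthogonal in $L^2(\nu_0)$, with squared norms $(\|y\|^2/\sigma^2)^j/j!$. For $\|y\|\le a$,
$$\Big\|\sum_{j>q}h_j(y,\cdot)\Big\|_{L^2(\nu_0)}^2\le2^{-q}e^{2a^2/\sigma^2}\le\eta^2$$
for some $q=O(\log(1/\eta))$.

So $dP_\theta/d\nu_0$ is within $2\eta$ in $L^1(\nu_0)$ of the polynomial $\mathbb E[\mathbf 1\{\|Y_\theta\|\le a\}\sum_{j\le q}h_j(Y_\theta,\cdot)]$. Polynomials of degree at most $q$ form a space of dimension $m=\binom{q+D}{D}$. Bounding the Euclidean norm by the sum of absolute values gives $S_m(K)\le2\eta K$. ∎

### D.2 Proof of Theorem 1

Let $A$ be the matrix with rows $a_1,\dots,a_K$, and put $\Sigma=I+4AA^\top/\tau^2$ and $g_k=\nabla F_{\theta_k}(w)$. All arguments in this subsection concern one fixed realization of the cuts.

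#### D.2.1 Gaussian Mass of the Remaining Set

**Lemma 1.** *We have $\|z_k\|\le\frac32\sqrt K$ for every $k$. If some $z^*$ satisfies $\langle a_k,z_k-z^*\rangle\ge\tau$ for all $k$, then*
$$\|z^*\|^2+\log\det\Sigma\ge0.7K.$$

*Proof.* The centerpoint property gives $\gamma(C_{k-1})\ge3^{-(k-1)}$. It follows that the halfspace $\{z:\langle z,z_k\rangle\ge\|z_k\|^2\}$ has measure at least $3^{-k}$. Its measure is also at most $e^{-\|z_k\|^2/2}$. Hence $\|z_k\|^2\le2K\log3\le9K/4$.

Suppose $z^*$ exists. Then every $a_k$ is nonzero, so every cut removes at least a third of the mass, and $\gamma(C_K)\le(2/3)^K$. The symmetric set $B=\{v:\|Av\|_\infty\le\tau\}$ satisfies $z^*+B\subseteq C_K$, and
$$\gamma(z^*+B)=e^{-\|z^*\|^2/2}\int_B\cosh\langle z^*,v\rangle\,d\gamma(v)\ge e^{-\|z^*\|^2/2}\gamma(B).$$

Anderson's inequality [17] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. For independent $v\sim\gamma$ and $\xi\sim\mathcal N(0,I_K)$, it gives
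$$\gamma(B)\ge\Pr\big(\|2Av/\tau+\xi\|_\infty\le2\big).$$
The vector on the right has covariance $\Sigma\succeq I$. Its density is therefore everywhere at least $(\det\Sigma)^{-1/2}$ times the standard Gaussian density. Since $\Pr(|\xi_1|\le2)\ge0.954$, we obtain
$$(2/3)^K\ge e^{-\|z^*\|^2/2}(\det\Sigma)^{-1/2}\,0.954^K.$$
Taking logarithms proves the claim, because $2\log1.431>0.7$. ∎

#### D.2.2 Bound of the Determinant

**Lemma 2.** *Under the hypotheses of Theorem 1, $\log\det\Sigma\le K/3+4\sqrt K$.*

*Proof.* Take signed measures $\nu_k$ spanning a space of dimension at most $m$. Let $h(x)\in\mathbb R^K$ be the vector of densities of $P_{\theta_k}-\nu_k$ with respect to a dominating measure $\nu_0$.

The matrix with rows $g_k$ equals $G_1+G_2$. Here $G_1$ has rows $\int\nabla_wf(w,x)\,d\nu_k(x)$, so its rank is at most $m$, and
$$G_2=\int h(x)\,\nabla_wf(w,x)^\top d\nu_0(x).$$
The integrand has nuclear norm at most $L\|h(x)\|$. Hence $\|G_2\|_*\le L\|(P_{\theta_k}-\nu_k)_k\|_{\rm var}$. The matrix with rows $\hat g_k-g_k$ has nuclear norm at most $K\beta R$, and the column $(b_k)_k$ adds at most one to the rank. For every $S>S_m(K)$ we can therefore write
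$$A=A_1+A_2,\qquad\operatorname{rank}A_1\le m+1,\qquad\|A_2\|_*\le s(LS+K\beta R).$$

Weyl's inequality for singular values gives $\sigma_{m+1+i}(A)\le\sigma_i(A_2)$. For these singular values we use $\log(1+x^2)\le x$, valid for $x\ge0$. For the first $m+1$ we use $\|A\|_F^2\le4R^2L^2+K\bar\mu^2\bar J^2$. Letting $S\downarrow S_m(K)$ yields
$$\log\det\Sigma\le(m+1)\log(1+16\ell^2+4K\ell'^2)+\frac{4\ell S_m(K)}{\sqrt K}+4\sqrt K.$$
By (2), each of the first two terms is at most $K/6$. ∎

#### D.2.3 Bound of the Objective

Every $z\in Z$ has $\|z\|^2\le K/4+1$. For $K\ge2000$ we have $K/4+1+K/3+4\sqrt K<0.7K$. Lemmas 1 and 2 thus give $\max_{z\in Z}\min_k\langle a_k,z_k-z\rangle<\tau$.

By the minimax theorem, the chosen $\lambda$ satisfies $\sum_k\lambda_k\langle a_k,z_k-z\rangle\le\tau$ for all $z\in Z$. Maximizing over the first block of $z$, we get
$$\sum_k\lambda_k\big[\langle\hat g_k,w-u_k\rangle+b_k(t-t_k)\big]\ge R\|\bar g\|-\tau\qquad\text{for all }t\in[0,1].\tag{4}$$
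Lemma 1 also gives $\|u_k-w\|\le3R$, and hence $\|\bar u-w\|\le3R$.

Fix $u$ and $\mu=\bar\mu t$ with $t\in[0,1]$, and put $e(u)=\beta R\|u-w\|+\frac\beta2\|u-w\|^2$. Expanding both $F_{\theta_k}(u)$ and $F_{\theta_k}(u_k)$ around $w$ gives
$$\begin{aligned}F_{\theta_k}(u)&\ge F_{\theta_k}(u_k)+\langle g_k,u-u_k\rangle-\tfrac\beta2\|u-w\|^2-4.5\tau\\&\ge F_{\theta_k}(u_k)+\langle\hat g_k,u-u_k\rangle-e(u)-7.5\tau.\end{aligned}$$

Next, $(\mu_k-\mu)c_{\theta_k}\ge b_k(t-t_k)$. This is an equality if $t_k\in[0,1]$. Otherwise the right side equals $-\bar\mu\bar J|t-t_k|$, while $|\mu_k-\mu|\le\bar\mu|t_k-t|$.

Finally, the solve guarantees $F_{\theta_k}(u_k)-\mu_kc_{\theta_k}\ge\phi(u_k)-\tau$. Combining the three inequalities,
$$Q(u,\mu)\ge F_{\theta_k}(u)-\mu c_{\theta_k}\ge\phi(u_k)+\langle\hat g_k,u-u_k\rangle+b_k(t-t_k)-e(u)-8.5\tau.$$

Convexity of $\phi+\frac\beta2\|\cdot-w\|^2$ gives $\sum_k\lambda_k\phi(u_k)\ge\phi(\bar u)-4.5\tau$. Averaging the previous display with weights $\lambda_k$ and using (4),
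$$Q(u,\mu)\ge\phi(\bar u)+\langle\bar g,u-w\rangle+R\|\bar g\|-e(u)-14\tau.$$
Minimizing over $\mu$ and applying Cauchy–Schwarz proves (3). ∎

### D.3 Proofs of Theorem 2 and Corollary 1

**Sampling error.** Conditionally on the past and on $\theta_k$, we have $\mathbb E\|\hat g_k-g_k\|\le L/\sqrt n$. Changing one sample changes this norm by at most $2L/n$. By McDiarmid's inequality, with probability at least $1-\delta/(HK)$,
$$\|\hat g_k-g_k\|\le\frac L{\sqrt n}\big(1+\sqrt{2\log(HK/\delta)}\big)\le\beta R.$$
So with probability at least $1-\delta$, Theorem 1 applies to every call. We work on this event.

**Descent.** If $\|\bar g\|>15\beta R$, then (3) at $u=w$ gives $\phi(\bar u)<\phi(w)-\tau$. Since $H\tau>\Delta$, this cannot happen in all $H$ calls. The algorithm therefore returns from a call with $\|\bar g\|\le15\beta R$.

**Stationarity.** In that call, let $\hat u$ minimize the $\beta$-strongly convex function $\phi+\beta\|\cdot-\bar u\|^2$, and write $\|\hat u-\bar u\|=xR$. Strong convexity gives $\phi(\bar u)-\phi(\hat u)\ge\frac32x^2\tau$. Applying (3) at $\hat u$, where $\|\hat u-w\|\le(x+3)R$, gives
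$$\tfrac32x^2\le14+15(x+2)+(x+3)+\tfrac12(x+3)^2.$$
This says $x^2\le19x+51.5$, so $x<22$. Hence $\|\nabla\phi_{1/2\beta}(\bar u)\|=2\beta xR<\varepsilon$, which proves Theorem 2. ∎

**Proof of Corollary 1.** The first and third conditions in (2) hold whenever $K\ge C(m+1)(\mathcal L+\log(m+1))$, for an absolute constant $C$. The second holds in each case as follows.

- (a) Take $m=0$ and $K\ge(24\ell)^2$.
- (b) Take $m=0$ and $K^{3/2-1/\alpha}\ge24\kappa\ell$.
- (c) Take $m=1$ and $K\ge24\sqrt\rho\,\ell$.
- (d) Apply Proposition 1(4) with $\eta=\frac12\min\{1,1/\ell\}$. Then $24\ell S_m(K)\le24K\le K^{3/2}$, and $m=O(\log^D(1/\varepsilon))$. ∎

### D.4 Proof of Theorem 3

Notation in this subsection is local. We build an instance with $M$ stages, each hiding $N$ signs, and rescale it at the end. Throughout, $N$ exceeds an absolute constant and $1\le M\le N^3$.

#### D.4.1 The Hard Instance

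The decision is $w=(u,v_1,\dots,v_M)\in(\mathbb R^N)^{M+1}$, and the initial point is $0$. Choose $s_1,\dots,s_M\in\{\pm1\}^N$ and put $r_j=s_j/\sqrt N$. Call the signs *separated* if $\|r_i-r_j\|>\frac12$ for all $i\ne j$.

Fix a smooth nondecreasing function $\eta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$g(y)=-\int_0^y\eta(t)\eta(52-t)\,dt,\qquad\omega(v)=\int_0^{\|v\|}\eta(t-14)\,dt.$$
The function $g$ is bounded and nonincreasing. It vanishes on $(-\infty,0]$ and has slope $-1$ on $[1,51]$. With $q_0=1$ and $p_{M+1}=0$, put
$$z_j=\langle r_j,v_j\rangle-\tfrac12\sqrt{1+\|v_j\|^2},\qquad q_j=\eta(z_j-1),\qquad p_j=\eta(z_j-2),$$
$$\psi_j=1-\eta(16\|u-r_j\|^2),\qquad y_j=z_j+24\psi_j+24p_{j+1}.$$
The variable $z_j$ records progress in stage $j$. It is pushed upward once $u$ reaches $r_j$.

Let $\Lambda=1+24\sup\|\nabla\psi_j\|$, which is an absolute constant, and set
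$$h(w)=\sum_{j=1}^M\big[g(y_j)+\omega(v_j)-3\Lambda q_j\big].$$

The models are indexed by $\theta=(j,i,b)\in[M]\times[N]\times\{\pm1\}$. A data point is a pair $x=(x',x'')$ with independent parts. Let $m_0<0.675$ be the upper quartile of $\mathcal N(0,1)$.

The first part has coordinates $0,\dots,M$. It is standard Gaussian under $P_*$ and has law $\mathcal N(m_0(e_j-bs_{j,i}e_0),I)$ under $P_\theta$. Put $\xi'=2\operatorname{sign}(x')$, coordinatewise. Then $\mathbb E_\theta\xi'=e_j-bs_{j,i}e_0$. The likelihood ratio of this part has $L^2$ norm $e^{m_0^2}<1.6$.

The second part provides a vector $\xi(x'')\in\mathbb R^N$ with $\mathbb E_\theta\xi=be_i$ and $\|\xi\|\le B$. We use two versions.

- *General version.* Let $\pi=\min\{1,\kappa N^{1/\alpha-1}/16\}$. Under $P_*$, $x''$ is uniform on $\{\pm e_1,\dots,\pm e_N\}$. Under $P_\theta$, it equals $be_i$ with probability $\pi$ and is otherwise uniform. Take $\xi=x''/\pi$ and $B=1/\pi$. The $L^\alpha$ radius of the family is at most $1.6(1+\pi(2N)^{1-1/\alpha})\le1.6(1+\sqrt2\kappa/16)\le\kappa$.
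- *Gaussian version.* Let $x''$ be standard Gaussian under $P_*$ and $\mathcal N(m_0be_i,I)$ under $P_\theta$. Take $\xi=2\operatorname{sign}(x'')$ and $B=2\sqrt N$. The $L^2$ radius is at most $e^{3m_0^2/2}<2$.

The Gaussian version is a diffusion family. Take the forward process $dx=-\frac12x\,dt+dW$ with standard Gaussian data. The score model $-x+a$ has score-matching loss proportional to $\|a\|^2$, and it generates $\mathcal N(2(1-e^{-T/2})a,I)$. All our means have the same norm, so all models have the same score-matching loss.

In both versions set $c_\theta=0$ and
$$f(w,x)=h(w)+3\Lambda\sum_{j=1}^M\xi'_j\,(q_{j-1}-p_j)+\Lambda\sqrt N\langle\xi,u\rangle+\Lambda\xi'_0.$$
Taking expectations gives
$$F_{j,i,b}=h+3\Lambda(q_{j-1}-p_j)+\Lambda b(\sqrt Nu_i-s_{j,i}),$$
$$\phi=h+\Lambda\max_j\big[3(q_{j-1}-p_j)+\|\sqrt Nu-s_j\|_\infty\big].$$
We call $q_{j-1}-p_j$ the *gate* of stage $j$. The norm terms of any two stages differ by at most $2$. Consequently,
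$$\text{if some stage has gate }1,\text{ then no stage with gate }0\text{ attains the maximum.}\tag{5}$$

Suppose the signs are separated. Each nonlinear summand of $f$ has first and second derivatives bounded by an absolute constant, and involves at most two neighboring blocks $v_j$. Near any point, at most one of these summands depends on $u$, since the $\psi_j$ have disjoint supports. Also $\phi(0)=4\Lambda$, $\omega\ge0$ and $g$ is bounded. Hence, for an absolute constant $C\ge1$,
$$f(\cdot,x)\text{ is }C\text{-smooth and }C(\sqrt M+B\sqrt N)\text{-Lipschitz},\qquad\phi(0)-\inf\phi\le CM.\tag{6}$$

#### D.4.2 Stationarity Requires the Last Stage

**Lemma 3.** *Let the signs be separated. If $\partial\phi(w)$ contains a vector of norm less than $\frac12$, then $z_M\ge3$.*

*Proof.* The vector is a convex combination of gradients of the active functions $F_{j,i,b}$. Regard each of these functions, minus $\sum_l\omega(v_l)$, as a function of $(u,z_1,\dots,z_M)$. Its derivative in $z_l$ is at most $g'(y_l)$, because the only increasing term, $3\Lambda q_{j-1}$, is cancelled by a term of $h$. The $v_l$-block of the vector is therefore
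$$-a_l\nabla z_l+\nabla\omega(v_l),\qquad a_l\ge-g'(y_l)\ge0.$$

Suppose $z_l<3$, and put $t=\eta(\|v_l\|-14)$. We claim that this block has norm at least $\frac12\max\{a_l,t\}$.

- If $\|v_l\|\le14$, then $t=0$, and the claim follows from $\|\nabla z_l\|\ge\frac12$.
- If $\|v_l\|>14$, then $\hat v=v_l/\|v_l\|$ satisfies $\langle r_l,\hat v\rangle\le\frac12+\frac{3.5}{14}=\frac34$. The block equals $-a_lr_l+t'\hat v$ with $t'\ge t$. Its squared norm is at least $a_l^2+t'^2-\frac32a_lt'\ge\frac7{16}\max\{a_l,t'\}^2$.

It follows that $a_l<1$ and $t<1$. The second inequality gives $\|v_l\|<15$, so $z_l>-23$. The first gives $g'(y_l)>-1$. Since $y_l<51$, this forces $y_l<1$. We have shown that
$$z_l<3\quad\Longrightarrow\quad z_l<1,\quad\psi_l<1,\quad p_{l+1}<1.\tag{7}$$
For $l<M$, the last conclusion implies $z_{l+1}<3$.

Now assume $z_M<3$, and let $k$ be the first index with $z_k<3$. Then $z_l\ge3$ for $l<k$, and (7) gives $z_l<1$ for $l\ge k$. So stage $k$ has gate $1$ and every other stage has gate $0$. By (5), only stage $k$ is active.

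Since $\psi_k<1$, we have $u\ne r_k$. Any subgradient $\zeta$ of $\sqrt N\|\cdot-r_k\|_\infty$ at $u$ satisfies
$$\langle\zeta,u-r_k\rangle=\sqrt N\|u-r_k\|_\infty\ge\|u-r_k\|,$$
so $\|\zeta\|\ge1$. Separation gives $\|\nabla_uh\|\le\Lambda-1$. The $u$-block $\nabla_uh+\Lambda\zeta$ thus has norm at least $1$, a contradiction. ∎

If $\|\nabla\phi_{1/2C}(w)\|<\frac12$, then the proximal point of $w$ lies within distance $\frac14$ of $w$ and satisfies the hypothesis of Lemma 3. Since $z_M$ is $\frac32$-Lipschitz, we conclude that for separated signs,
$$z_M(w)<0\quad\Longrightarrow\quad\|\nabla\phi_{1/2C}(w)\|\ge\tfrac12.\tag{8}$$

#### D.4.3 Information Revealed by the Queries

At a solve, order the coordinates by decreasing $|u_i|$, breaking ties by index. Among the maximizers, the oracle prefers the smallest $j$, then the earliest $i$ in this order, then $b=1$.

**Lemma 4.** *Suppose an algorithm makes at most $MN/128$ solves and at most $e^{N/64}$ loss queries. For some separated signs, its output has $z_M<0$ with probability at least $2/3$.*

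*Proof.* Draw all signs independently and uniformly. Call $w$ *blind to $j$* if $\langle r_j,u\rangle\le\|u\|/2$ and $\langle r_j,v_j\rangle\le\|v_j\|/2$. In that case $z_j<0$ and $\|u-r_j\|^2\ge\frac34$. If $w$ is blind to all $j\ge k$, two facts follow.

1. Near $w$ we have $\psi_j=p_j=q_j=g(y_j)=0$ for all $j\ge k$. The answer to a loss query therefore depends only on $s_1,\dots,s_{k-1}$.
2. The first index $l$ with $z_l\le2$ satisfies $l\le k$ and has gate $1$. Every stage $j>k$ has gate $0$, so by (5) it is inactive.

We run the algorithm against a simulator that exposes signs gradually. It keeps a stage counter $k$, initially $1$, such that $s_1,\dots,s_{k-1}$ are fully exposed. It answers every query as though the point were blind to all $j\ge k$.

At a solve, the simulator also needs the best model of stage $k$. It scans the coordinates in the order above, exposing $s_{k,i}$, and stops at the first $i$ with $s_{k,i}\ne\operatorname{sign}(u_i)$, if there is one. Here $\operatorname{sign}(0)=1$. At that coordinate, $|\sqrt Nu_i-s_{k,i}|=\sqrt N|u_i|+1$, which is at least the value at every later coordinate. Thus the answer, including the law $P_\theta$, is determined by exposed signs.

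After the solve, if more than $N/16$ signs of $s_k$ are exposed, the simulator exposes the rest of $s_k$ and increases $k$. It halts if $k=M+1$.

Given the history, the unexposed signs are independent and uniform. Each newly scanned sign ends its scan with probability $\frac12$, so a scan exposes at most two new signs in expectation. Scans therefore expose at most $MN/64$ signs in expectation in total. Reaching $k=M+1$ requires them to expose more than $MN/16$. By Markov's inequality, this has probability at most $\frac14$.

Whenever the algorithm chooses a query or its output, each $s_j$ with $j\ge k$ has at most $N/16$ exposed signs. For a unit vector $e$ determined by the history, these signs contribute at most $\frac14$ to $\langle r_j,e\rangle$. By Hoeffding's inequality, the others contribute more than $\frac14$ with probability at most $e^{-N/32}$. The same inequality bounds the probability that the signs are not separated by $M^2e^{-N/4}$. So blindness or separation fails with probability at most
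$$2M(e^{N/64}+MN+1)e^{-N/32}+M^2e^{-N/4}\le\tfrac1{12},$$
since $M\le N^3$ and $N$ is large.

With probability at least $\frac23$, then, the signs are separated, the simulation agrees with the true run, and the output is blind to $M$. Averaging over the signs proves the lemma. ∎

#### D.4.4 Rescaling

Put $\ell_0=L/(6C\varepsilon)$ and $M=\lfloor\beta\Delta/(36C^2\varepsilon^2)\rfloor$. Since $\beta\Delta\le L^2$, we have $M\le\ell_0^2$. In the general version take
$$N=\big\lfloor\min\{\ell_0^2,\ (\kappa\ell_0/16)^{2\alpha/(3\alpha-2)}\}\big\rfloor,$$
and in the Gaussian version take $N=\lfloor\ell_0/2\rfloor$. In both cases $B\sqrt N\le\ell_0$.

If $c'$ is small enough, then $M\ge1$, $N\ge\lfloor\ell_0/8\rfloor$ is large, and $M\le N^3$. Moreover, $M=\Omega(\beta\Delta/\varepsilon^2)$ and $N=\Omega(K_*)$ with absolute constants.

Let $R_0=3C\varepsilon/\beta$ and $\tilde f(w,x)=3\varepsilon R_0\,f(w/R_0,x)$. By (6), $\tilde f$ is $\beta$-smooth and $L$-Lipschitz, and its robust loss $\tilde\phi$ has initial gap at most $9C^2\varepsilon^2M/\beta\le\Delta$. Also
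$$\nabla\tilde\phi_{1/2\beta}(R_0w)=3\varepsilon\,\nabla\phi_{1/2C}(w).$$
For small enough $c$, the budgets in Theorem 3 are within those of Lemma 4. By that lemma and (8), on some instance the output has envelope gradient norm at least $3\varepsilon/2$ with probability at least $2/3$. ∎
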